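# Variable Selection for Multivariate Failure Time Data with Many Failure Types and Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized variable selection in the marginal proportional hazards model with $n$ independent clusters, $K$ subjects per cluster and $J$ failure types. We allow $J$, $K$, the number $d$ of covariates and the size $s$ of the true model to diverge. Dependence within clusters is unrestricted and enters through an effective sample size $m$ between $n$ and $nJK$. We assume bounded covariates and relative risks, nonvanishing risk sets, and restricted eigenvalue and fourth moment conditions.

For a randomly restratified pseudo-partial likelihood with a suitably tuned SCAD penalty, $O(1+\log s)$ convex programs return the oracle estimator with probability tending to one. This requires $s^2+s\log d=o(m)$, a number of clusters above a fixed constant, and a minimum signal whose order, for diverging $d$, is the optimal $\{(\log d)/m\}^{1/2}$. If $n\to\infty$, contrasts with asymptotic variance of order $1/m$ are asymptotically normal and centered at the truth. The usual pseudo-partial likelihood has the same properties when $m=o(n^2)$. An explicit example shows that this restriction cannot be relaxed in general.

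**Key Words and Phrases:** Effective sample size, incidental parameters, marginal hazards model, oracle property, SCAD.

## 1 Introduction

A cohort study may follow each participant for hundreds of diagnoses, and a registry may contain thousands of patients from a moderate number of hospitals. An investigator choosing risk factors in such a study has far more failure times than independent clusters. The number of clusters may greatly understate the available information, while the number of failure times may greatly overstate it. Each new failure type also brings an unknown baseline hazard. We ask how these features affect variable selection.

Our starting point is the manuscript of Cai, Fan, Li and Zhou on the penalized pseudo-partial likelihood. For fixed $d$, $J$ and $K$, their Theorems 2.1 and 2.2 give a root-$n$ consistent local maximizer with the oracle property of Fan and Li (2001). The journal version (Cai, Fan, Li and Zhou, 2005) allows $d^5/n\to0$.

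Later work has mainly increased the dimension. For independent failure times, Bradic, Fan and Jiang (2011) proved an oracle property in non-polynomial dimension, with asymptotic normality for $s=o(n^{1/3})$. Fan, Gong and Sun (2021) gave a computable estimator with the strong oracle property. They verify their curvature condition for $n\gtrsim s^2\log d$ and penalties of small concavity, and they assume a coordinatewise bound for the oracle estimator. Fang, Ning and Liu (2017) developed high-dimensional tests, with an extension to multivariate failure times. The rates in these papers are expressed through the number of independent units. Belloni, Chernozhukov, Hansen and Kozbur (2016) obtained lasso rates that improve with the information inside a cluster, but for linear panel models.

We prove an oracle property for the marginal hazards model at an effective sample size $m$, under the boundedness and design conditions of the Appendix. There are three main findings.

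1. The estimator of Cai, Fan, Li and Zhou has the oracle property at rate $\sqrt m$ when $m=o(n^2)$ and the sparsity, signal and variance conditions of Section 2 hold. Beyond this range its limit law can be miscentered, and it can even be inconsistent.
2. Assigning the members of each cluster at random to different strata removes the restriction $m=o(n^2)$ and leaves the asymptotic variance unchanged. Consistent selection then needs only a sufficiently large fixed number of clusters.
3. In both cases the dimension conditions are $s^2=o(m)$ and $s\log d=o(m)$, and a specified algorithm finds the estimator.

For fixed $J$ and $K$ we may take $m=n$. The dimension conditions are then weaker than those quoted above, although the regularity conditions of the various papers are not nested.

Section 2 defines the two likelihoods and states the main theorems. Section 3 treats computation and confidence intervals. Section 4 gives two examples on sharpness, and Section 5 contains concluding remarks. The regularity conditions and all proofs are in the Appendix.

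## 2 Model Selection with Pooled and Split Pseudo-partial Likelihoods

For failure type $j$ of subject $k$ in cluster $i$, the marginal hazard is
$$h_{ijk}(t)=h_{0j}(t)\exp\{\beta_0^Tx_{ijk}(t)\},\qquad 0\le t\le\tau, \tag{2.1}$$
where $\beta_0\in\mathbb R^d$ and the $h_{0j}$ are unspecified. The observation $O_{ijk}$ consists of the follow-up time $Z_{ijk}\le\tau$, the failure indicator $\delta_{ijk}$ and the covariate path. Put $Y_{ijk}(t)=I(Z_{ijk}\ge t)$. Clusters are independent but need not be identically distributed. In particular, covariates may be nonrandom.

### 2.1 Two Penalized Pseudo-partial Likelihoods

We arrange the observations in $G$ strata of equal size, in one of two ways.

- *Pooled arrangement.* Here $G=J$, and stratum $j$ contains all $nK$ observations of type $j$.
- *Split arrangement.* Draw uniform permutations $\pi_{ij}$ of $\{1,\dots,K\}$, independently of each other and of the data. Here $G=JK$, and stratum $(j,k)$ contains $O_{ij\pi_{ij}(k)}$, $i=1,\dots,n$.

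Probabilities include this randomization. With $\nu$ indexing observations, define
$$\ell(\beta)=\sum_{g=1}^G\sum_{\nu\in g}\delta_\nu\Big[\beta^Tx_\nu(Z_\nu)-\log\sum_{\nu'\in g}Y_{\nu'}(Z_\nu)\exp\{\beta^Tx_{\nu'}(Z_\nu)\}\Big]$$
and
$$\mathcal L(\beta)=\ell(\beta)-nJK\sum_{r=1}^dp_r(|\beta_r|). \tag{2.2}$$
The penalties $p_r$ have a tuning level $\lambda$ and are described in Condition (D). They include SCAD and the MCP of C.-H. Zhang (2010), with any fixed concavity parameter.

The pooled arrangement gives the criterion of Cai, Fan, Li and Zhou. The split arrangement uses every observation once, but no risk set contains two members of one cluster. It combines the stratification of Wei, Lin and Weissfeld (1989) with the idea of sampling one member per cluster (Hoffman, Sen and Weinberg, 2001; Cong, Yin and Shen, 2007). The risk set sampling of Lu and Wang (2005) is also related.

### 2.2 The Effective Sample Size

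Call the part of cluster $i$ that lies in stratum $g$ a *cell*, and denote it by $\mathcal O_{ig}$. A number $\chi\in[1,G]$ is *admissible* if
$$E\prod_{g=1}^Gf_g(\mathcal O_{ig})\le\prod_{g=1}^G\{Ef_g(\mathcal O_{ig})^\chi\}^{1/\chi} \tag{2.3}$$
for every $i$ and all nonnegative measurable $f_g$. Fix any admissible $\chi$, and put
$$m=nG/\chi,\qquad \gamma=\begin{cases}1/n&\text{for the pooled arrangement,}\\0&\text{for the split arrangement.}\end{cases} \tag{2.4}$$

By Hölder's inequality $\chi=G$ is always admissible, so (2.3) excludes no form of dependence. This choice gives $m=n$. If the cells are independent, $\chi=1$ is admissible.

For an intermediate case, suppose each cell is a function of a standard normal vector, and these vectors are jointly normal with covariance matrix at most $\chi I$. Then (2.3) holds by Theorem 1(i) of Chen, Dafnis and Paouris (2015). Generalized Hölder inequalities have been used to prove concentration by Janson (2004) and Pelekis, Ramon and Wang (2017).

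**Proposition 2.1** *(i) If $\chi$ is admissible for the pooled arrangement, then $K\chi$ is admissible for the split arrangement. (ii) If the $JK$ individual observations of each cluster, in their original order, satisfy (2.3) with exponent $\chi\in[2,JK]$, then $\chi$ is admissible for the split arrangement.*

Thus splitting never reduces the effective sample size. Independent failure types allow $m=nJ$. A Gaussian copula with bounded largest eigenvalue allows $m\asymp nJK$ for the split arrangement. Covariates shared within a cluster can be conditioned upon, provided (2.1) holds conditionally.

### 2.3 Asymptotic Properties and the Oracle Property

Order the coordinates so that the first $s\ge1$ are those that are nonzero or unpenalized. Write $\beta_0=(\beta_{10}^T,0^T)^T$, and use the subscripts $1$ and $11$ for the corresponding blocks of vectors and matrices. The *oracle estimator* $\widehat\beta$ maximizes $\ell$ subject to $\beta_r=0$ for $r>s$. Limits are taken along a sequence of models with $m\to\infty$. We assume
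$$s^2/m\to0,\quad s\lambda^2\to0,\quad m\lambda^2\to\infty,\quad \lambda\ge C_0\big[\{\log(2d)/m\}^{1/2}+\gamma\big], \tag{2.5}$$
and
$$|(\beta_0)_r|\ge C_0\lambda\quad\text{for every penalized } r\le s. \tag{2.6}$$

**Theorem 2.1** *Assume Conditions (A)–(D) of the Appendix. There is a constant $C_0$, depending only on the constants in those conditions, such that the following holds for either arrangement. If $n\ge C_0$ and (2.5)–(2.6) hold, then with probability tending to one $\widehat\beta$ exists, is unique, is a local maximizer of $\mathcal L$, and satisfies $\|\widehat\beta-\beta_0\|_\infty\le\lambda$. Moreover,*
$$\|\widehat\beta-\beta_0\|=O_P\{(s/m)^{1/2}+\gamma\}.$$

For the split arrangement, a $\lambda$ satisfying (2.5) exists whenever $s^2+s\log d=o(m)$. If $d\to\infty$, it can be taken of order $\{(\log d)/m\}^{1/2}$. The same is true for the pooled arrangement when $m=o(n^2)$. Note that $s$ may exceed the number of clusters.

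Let $U(\beta)=\ell'(\beta)/(nJK)$ and $\mu=EU(\beta_0)$. The information matrix $A$ and the independent, mean-zero cluster scores $\xi_i$ are defined in the Appendix. Neither depends on the arrangement. For a nonrandom unit vector $u\in\mathbb R^s$, put
$$\bar\xi=n^{-1}\sum_{i=1}^n\xi_i,\qquad\sigma_u^2=\operatorname{var}(u^TA_{11}^{-1}\bar\xi_1).$$
This is the usual sandwich variance.

**Theorem 2.2** *Under the conditions of Theorem 2.1, $\|\mu_1\|=O(\gamma)$, $\sigma_u^2=O(1/m)$, and*
$$u^T(\widehat\beta_1-\beta_{10})=u^TA_{11}^{-1}(\bar\xi_1+\mu_1)+O_P\{s/m+n^{-1/2}(m^{-1/2}+\gamma)\}. \tag{2.7}$$
*Suppose also that $n\to\infty$ and $\liminf m\sigma_u^2>0$. Then*
$$u^T(\widehat\beta_1-\beta_{10})/\sigma_u\to N(0,1)\quad\text{in distribution} \tag{2.8}$$
*for the split arrangement. The same limit holds for the pooled arrangement if $m=o(n^2)$.*

## 3 Computation and Interval Estimation

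**Computing algorithm**

We use the local linear approximation of Zou and Li (2008).

1. Start from $\beta^{(0)}=0$.
2. Given $\beta^{(t)}$, set $w_r=p_r'(|\beta_r^{(t)}|)$.
3. Let $\beta^{(t+1)}$ be any maximizer of $\ell(\beta)/(nJK)-\sum_rw_r|\beta_r|$, and return to step 2.

Each step is a weighted lasso for a stratified Cox model.

**Theorem 3.1** *Under the conditions of Theorem 2.1, with probability tending to one, every step has a solution and $\beta^{(t)}=\widehat\beta$ for all $t\ge C_0+\log_2s$.*

The contraction argument in the proof follows the approach of T. Zhang (2013) and Fan, Liu, Sun and Zhang (2018); see also Fan, Xue and Zou (2014).

**Confidence intervals**

The method of Ibragimov and Müller (2010) avoids estimating $\sigma_u$. Divide the clusters into a fixed number $q\ge2$ of equal groups, and refit the selected model without penalty in each group. Let $\bar\theta$ and $\widehat\sigma^2$ be the sample mean and sample variance of the $q$ estimates of $u^T\beta_{10}$.

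**Corollary 3.1** *If the clusters are identically distributed and the conditions for (2.8) hold, then $\sqrt q(\bar\theta-u^T\beta_{10})/\widehat\sigma$ converges in distribution to Student's $t_{q-1}$.*

## 4 Sharpness of the Conditions

### 4.1 The restriction on the pooled likelihood

Take $K=2$, $d=s=1$, $x_{ij1}=0$ and $x_{ij2}=1$. Let the failure times be $T_{ij1}=V_{ij}$ and $T_{ij2}=V_{ij}/2$, where the $V_{ij}$ are independent standard exponential variables. Censor all observations at $\tau=1$.

Model (2.1) holds with $h_{0j}=1$ and $\beta_0=\log2$. Conditions (A)–(C) hold, and $m=nJ$ is available for both arrangements. Thus $m=o(n^2)$ means $J=o(n)$.

**Theorem 4.1** *In this example $\sigma_u=\sigma_0(nJ)^{-1/2}$ for a constant $\sigma_0>0$. There is a constant $b_0>0$ such that the pooled arrangement has the following properties.*

*(i) If $n\to\infty$ and $J/n\to\omega<\infty$, then $(\widehat\beta-\beta_0)/\sigma_u\to N(b_0\sqrt\omega/\sigma_0,1)$ in distribution.*

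*(ii) If $n\to\infty$ and $J/n\to\infty$, then $n(\widehat\beta-\beta_0)\to b_0$ in probability.*

*(iii) If $n$ is fixed, $J\to\infty$, and the SCAD penalty is used with $\lambda\to0$, then no sequence of local maximizers of $\mathcal L$ is consistent.*

In (i) and (ii), another choice of $\lambda\to0$ cannot help. The SCAD penalty is eventually constant near $\beta_0$, so every consistent local maximizer equals $\widehat\beta$ with probability tending to one. In contrast, the split estimator satisfies (2.8) in both cases. It is root-$J$ consistent in case (iii) if $n\ge C_0$.

The ratio $J/n$ is familiar from incidental parameter problems (Neyman and Scott, 1948; Sartori, 2003). For independent observations the stratified partial likelihood has an unbiased score. The bias here comes from placing dependent subjects in the same risk set.

### 4.2 The minimum signal

**Proposition 4.1** *Let $\chi$ be an integer dividing $J$, let $m=nJ/\chi$, and let $d\to\infty$. Suppose $0<b\le1$ and $mb^2=o(\log d)$. There is a family of $d$ models satisfying (A)–(C) with absolute constants, each having effective sample size $m$ and a single nonzero coefficient equal to $b$, over which every procedure's average probability of correct selection tends to zero.*

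## 5 Concluding Remarks

The pooled and split likelihoods have the same first-order stochastic term. They differ by a bias of order at most $1/n$, which can matter once the effective sample size reaches order $n^2$.

The results have some limitations. We require bounded covariates and penalties that are flat for large coefficients, whereas the fixed-dimensional theorems of Cai, Fan, Li and Zhou impose neither explicitly. Condition (C) excludes coefficients specific to one failure type when $J\to\infty$. The choice of $\lambda$ uses an admissible $\chi$, and we do not analyze data-driven tuning. Finally, we do not claim that $s^2=o(m)$ is necessary.

## References

Belloni, A., Chernozhukov, V., Hansen, C. and Kozbur, D. (2016). Inference in high-dimensional panel models with an application to gun control. *J. Bus. Econom. Statist.*, **34**, 590–605.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.*, **39**, 3092–3120.

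Cai, J., Fan, J., Li, R. and Zhou, H. Variable- and model-selection for multivariate failure time data. Manuscript.

Cai, J., Fan, J., Li, R. and Zhou, H. (2005). Variable selection for multivariate failure time data. *Biometrika*, **92**, 303–316.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, **13**, 1–17.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, **280**, 643–689.

Cong, X. J., Yin, G. and Shen, Y. (2007). Marginal analysis of correlated failure time data with informative cluster sizes. *Biometrics*, **63**, 663–672.

Fan, J., Gong, W. and Sun, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, **96**, 1348–1360.

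Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.*, **46**, 814–841.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, **42**, 819–849.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. Roy. Statist. Soc. B*, **79**, 1415–1437.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, **88**, 1121–1134.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.*, **28**, 453–468.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, **24**, 234–248.

Lu, S.-E. and Wang, M.-C. (2005). Marginal analysis for clustered failure time data. *Lifetime Data Analysis*, **11**, 61–79.

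Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, **27**, 538–557.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

Pelekis, C., Ramon, J. and Wang, Y. (2017). Hölder-type inequalities and their applications to concentration and correlation bounds. *Indag. Math.*, **28**, 170–182.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika*, **90**, 533–549.

Wei, L. J., Lin, D. Y. and Weissfeld, L. (1989). Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. *J. Amer. Statist. Assoc.*, **84**, 1065–1073.

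Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, **38**, 894–942.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli*, **19**, 2277–2293.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.*, **36**, 1509–1533.

## Appendix

For an observation $\nu=(i,j,k)$, put $N_\nu(t)=I(Z_\nu\le t,\delta_\nu=1)$,
$$y_\nu(t)=Y_\nu(t)e^{\beta_0^Tx_\nu(t)},\qquad M_\nu(t)=N_\nu(t)-\int_0^ty_\nu h_{0j}\,dt'.$$
Define
$$s_j^{(l)}(t)=\frac1{nK}\sum_{i,k}E\{y_{ijk}(t)x_{ijk}(t)^{\otimes l}\}\quad(l=0,1,2),\qquad \bar x_j=s_j^{(1)}/s_j^{(0)},$$
$$A=\frac1J\sum_j\int_0^\tau\{s_j^{(2)}-s_j^{(0)}\bar x_j^{\otimes2}\}h_{0j}\,dt,\qquad \xi_i=\frac1{JK}\sum_{j,k}\int_0^\tau(x_{ijk}-\bar x_j)\,dM_{ijk}.$$

**Regularity conditions.** The constants $c_1>0$, $C_1\ge1$ and $a\ge1$ are fixed.

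(A) Clusters are independent and covariate paths are left-continuous. Each $M_\nu$ is a mean-zero martingale in the filtration generated by $(N_\nu,Y_\nu,x_\nu)$. Also, $\int_0^\tau h_{0j}\,dt\le C_1$ for all $j$.

(B) Almost surely, $\|x_\nu(t)\|_\infty\le C_1$ and $|\beta_0^Tx_\nu(t)|\le C_1$ for all $\nu$ and $t$. For all $j$, $(nK)^{-1}\sum_{i,k}P(Z_{ijk}\ge\tau)\ge c_1$.

(C) For some sequence $\rho_m\to\infty$, every $u$ in $\mathcal U=\{u:\|u\|=1,\ \|u\|_1\le\rho_m\sqrt s\}$ satisfies
$$u^TAu\ge c_1,\qquad (nJK)^{-1}\sum_\nu E\sup_t|u^Tx_\nu(t)|^4\le C_1.$$

(D) Each $p_r$ is nonrandom, nondecreasing, concave and continuously differentiable on $[0,\infty)$. It satisfies $p_r(0)=0$, $p_r'(0)\le a\lambda$, and $p_r'(t)=0$ for $t\ge a\lambda$. For $r>s$, $p_r'(\lambda/2)\ge\lambda/2$. A coordinate is unpenalized if $p_r\equiv0$.

The martingale property in (A) follows from (2.1) under independent censoring. The filtration in the appendix of Cai, Fan, Li and Zhou also contains the at-risk processes of the other cluster members. The marginal model does not imply the martingale property for that larger filtration, and we do not assume it.

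Below, $c$ and $C$ denote positive constants depending only on $c_1$ and $C_1$. The hypotheses of Theorem 2.1 are in force in the lemmas. In particular, (2.5) gives $s\log(2d)=o(m)$ and $s\gamma^2\to0$. Let $e_r$ be the $r$th coordinate vector. Let $\mathcal U_0$ be the set of unit vectors with at most $s+1$ nonzero entries; eventually $\mathcal U_0\subset\mathcal U$. We write $\operatorname{ave}$ for an arithmetic mean.

**Proof of Proposition 2.1.** Drop the index $i$. For (i), condition on the permutations and apply (2.3) to the functions $\prod_kf_{jk}(O_{j\pi_j(k)})$. Independence of the $\pi_j$ and Jensen's inequality give
$$E\prod_{j,k}f_{jk}(O_{j\pi_j(k)})\le\prod_j\Big\{E\prod_kf_{jk}(O_{j\pi_j(k)})^\chi\Big\}^{1/\chi}.$$
Hölder's inequality with $K$ equal exponents completes the proof of (i).

For (ii), the conditional expectation given the permutations is at most $\prod_{j,k}\varphi_{jk}(\pi_j(k))$, where $\varphi_{jk}(l)=\{Ef_{jk}(O_{jl})^\chi\}^{1/\chi}$. Theorem 1.1 of Carlen, Lieb and Loss (2006) states that, for a uniform permutation $\pi$ and nonnegative $\varphi_k$,
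$$E\prod_k\varphi_k(\pi(k))\le\prod_k\{\operatorname{ave}_l\varphi_k(l)^2\}^{1/2}.$$
Apply this for each $j$, and bound each quadratic mean by the mean of order $\chi\ge2$. ∎

**An exponential moment class.** Write $X\in\mathcal B(v,b)$ if $E\cosh(\theta X)\le e^{v\theta^2}$ for $|\theta|\le1/b$. We use the following elementary facts.

- The class is convex, and it contains $X'$ whenever it contains $X$ and $|X'|\le|X|$. A sum of two members lies in $\mathcal B(4v,2b)$. By Jensen's inequality, so does $X-EX$.
- If $|X|\le b$, then $X\in\mathcal B(EX^2,b)$. The same holds if $X$ is a sum of independent centered variables, each bounded by $b$.
- A centered member satisfies $Ee^{\theta X}\le2E\cosh(\theta X)-1\le e^{2v\theta^2}$ for $|\theta|\le1/b$.
- Every member satisfies $EX^2\le2v$ and, by Markov's inequality,
$$P(|X|>z)\le2\exp[-\min\{z^2/(4v),\,z/(2b)\}]. \tag{A.1}$$
Hence $EX^4\le C(v^2+b^4)$.

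**Lemma A.1** *Let $X_g$ be a bounded function of stratum $g$, and put $\bar X=\operatorname{ave}_gX_g$. Then $\operatorname{var}\bar X\le(n/m)\operatorname{ave}_g\operatorname{var}X_g$. If $X_g-z_g\in\mathcal B(v_g,b)$ for some constants $z_g$, then*
$$\bar X-E\bar X\in\mathcal B\{C(n/m)\operatorname{ave}_gv_g,\ C(n/m)b\}.$$

**Proof.** Let $F_g\ge0$ be a function of stratum $g$, and let $E_1$ denote integration over cluster 1 only. By (2.3), $E_1\prod_gF_g\le\prod_g(E_1F_g^\chi)^{1/\chi}$. The $g$th factor on the right depends only on the remaining cells of stratum $g$. Repeating this for clusters $2,\dots,n$ gives $E\prod_gF_g\le\prod_g(EF_g^\chi)^{1/\chi}$. Hence
$$\log Ee^{\theta(\bar X-E\bar X)}\le\chi^{-1}\sum_g\log Ee^{\theta(\chi/G)(X_g-EX_g)}.$$
Since $\chi/G=n/m$, the second claim follows from the facts above. The first follows on dividing by $\theta^2$ and letting $\theta\to0$. ∎

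**Calculations in one stratum.** Fix a stratum $g$ of type $j$. Let $S$, $\bar N$ and $\bar M$ be the stratum averages of $y_\nu$, $N_\nu$ and $M_\nu$. In either arrangement, $ES=s_j^{(0)}\ge c$ and $dE\bar N=s_j^{(0)}h_{0j}\,dt$.

For a continuous function $f$ of the covariate vector, define the time-dependent quantities
$$\langle f\rangle=\frac{\operatorname{ave}_\nu y_\nu f(x_\nu)}{S},\qquad f^\circ=\frac{E\operatorname{ave}_\nu y_\nu f(x_\nu)}{s_j^{(0)}},$$
with $0/0=0$. Put
$$\Phi_g(f,h)=\int\langle f\rangle\langle h\rangle\,d\bar N,\quad \phi_g(f,h)=\int f^\circ h^\circ\,dE\bar N,\quad R_g(f)=\int(\langle f\rangle-f^\circ)\,d\bar M.$$
Finally, let $F_\nu=\sup_t|f(x_\nu(t))|$, $\Gamma_p=(\operatorname{ave}_\nu F_\nu^p)^{1/p}$ and $\alpha_p=(E\Gamma_p^p)^{1/p}$. Note that $|f^\circ|\le C\alpha_1$.

When $G$ is very large, some strata will have nearly empty risk sets. The next lemma therefore bounds moments without discarding any exceptional event.

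**Lemma A.2** *Suppose that $|f|\le B$ and $|h|\le1$ on $[-C_1,C_1]^d$. Then:*

*(i) $\Phi_g(|f|,1)\le C\Gamma_{4/3}$;*

*(ii) $\Phi_g(f,h)-\phi_g(f,h)\in\mathcal B(C\alpha_2^2/n,\,CB/n)$;*

*(iii) $|E\Phi_g(f,f)-\phi_g(f,f)|\le C\alpha_4^2/\sqrt n$;*

*(iv) $ER_g(f)^2\le C\alpha_4^2/n^2$, and $ER_g(f)=0$ in the split arrangement.*

**Proof.** (i) Let the stratum contain $n'$ observations. At the $l$th largest follow-up time, at least $l$ of them are at risk. Their weights are within a constant factor of uniform, so Jensen's inequality gives $\langle|f|\rangle\le C(n'/l)^{3/4}\Gamma_{4/3}$ at that time. Averaging over $l\le n'$ proves (i).

Two preliminary bounds are needed for the other parts. First, let $\Omega=\{\operatorname{ave}_\nu Y_\nu(\tau)\ge c_1/2\}$. On $\Omega$ we have $\inf_tS\ge c$. For $n\ge4/c_1$, Hoeffding's inequality applied to the other cells gives $P(\Omega^c\mid\mathcal O_{ig})\le e^{-cn}$ for every $i$. Consequently,
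$$P(\Omega^c)\le e^{-cn},\qquad E\{I(\Omega^c)(\Gamma_2+\alpha_2)^2\}\le C\alpha_2^2e^{-cn}. \tag{A.2}$$

Second, put $W_f=\operatorname{ave}_\nu y_\nu\{f(x_\nu)-f^\circ\}$, so that $\langle f\rangle-f^\circ=W_f/S$ on $\Omega$. Since $EW_f(t)=0$, we can write $W_f=n^{-1}\sum_i\zeta_i$, where $\zeta_i$ is the centered contribution of cell $i$. With $\bar F_i$ denoting the cell average of $F_\nu$,
$$\sup_t|\zeta_i(t)|\le\omega_i:=C(\bar F_i+E\bar F_i+\alpha_1)\le CB,\qquad \operatorname{ave}_iE\omega_i^p\le C\alpha_p^p\quad(p=2,4).$$
Let $T$ be a constant or a follow-up time in cell $i$. Given that cell, the variables $\zeta_l(T)$, $l\ne i$, are independent and centered. The remaining term of $W_f(T)$ is at most $\omega_i/n$ in absolute value. It follows that
$$W_f(T)\in\mathcal B(C\alpha_2^2/n,\,CB/n),\qquad EW_f(T)^4\le C\alpha_4^4/n^2. \tag{A.3}$$
The same argument gives $E\{(S-s_j^{(0)})(T)\}^4\le C/n^2$.

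(ii) Write
$$\Phi_g-\phi_g=\int(\langle f\rangle\langle h\rangle-f^\circ h^\circ)\,d\bar N+\int f^\circ h^\circ\,d(\bar N-E\bar N).$$
The second integral is a sum of $n$ independent centered variables bounded by $C\alpha_2/n$, so it lies in the stated class. On $\Omega$, the first integral is bounded in absolute value by
$$C\operatorname{ave}_\nu\{|W_f(Z_\nu)|+\alpha_2|W_h(Z_\nu)|\},$$
which lies in the class by (A.3) and convexity.

On $\Omega^c$, part (i) bounds the first integral by $X=CI(\Omega^c)(\Gamma_2+\alpha_2)\le CB$. By (A.2), for $|\theta|\le c'n/B$ with $c'$ small enough,
$$E\cosh(\theta X)\le1+\theta^2e^{C|\theta|B}EX^2\le1+C\theta^2\alpha_2^2e^{-cn/2}.$$
Thus $X$ also lies in the class.

(iii) The difference equals $E\int\{\langle f\rangle^2-(f^\circ)^2\}\,d\bar N$. On $\Omega$, the integrand is at most $C|W_f|(|W_f|+\alpha_2)$ in absolute value, and (A.3) applies. On $\Omega^c$, part (i) applied to $f^2$ bounds the integral by $C(\Gamma_4^2+\alpha_2^2)$. The Cauchy–Schwarz inequality and (A.2) complete the bound.

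(iv) By (i), $|R_g(f)|\le C(\Gamma_2+\alpha_2)$, so (A.2) handles $\Omega^c$. On $\Omega$,
$$R_g(f)=\int\frac{W_f}{s_j^{(0)}}\,d\bar M-\int\frac{W_f(S-s_j^{(0)})}{s_j^{(0)}S}\,d\bar M.$$
We have $|d\bar M|\le d\bar N+Ch_{0j}\,dt$. By Minkowski's inequality and the two fourth moment bounds, the second term has $L_2$ norm at most $C\alpha_4/n$ on $\Omega$.

The first term equals $n^{-2}\sum_{i,l}I_{il}$, where $I_{il}$ is the integral of $\zeta_l/s_j^{(0)}$ against the average of $M_\nu$ over cell $i$. Here $|I_{il}|\le C\omega_l$. For $i\ne l$, $I_{il}$ has conditional mean zero given either cell, so terms belonging to different unordered pairs are uncorrelated. The diagonal and off-diagonal sums therefore each have $L_2$ norm at most $Cn\alpha_2$. This proves the moment bound.

In the split arrangement, fix an observation $\nu$ and condition on the permutations and on all other clusters. Then $\langle f\rangle-f^\circ$ is bounded and predictable for the filtration of $\nu$, so its integral against $M_\nu$ has mean zero. Hence $ER_g(f)=0$. ∎

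**The score and the Hessian.** Put $\Phi=\operatorname{ave}_g\Phi_g$, $H=-U'(\beta_0)$ and $\bar H=EH$. For $f(x)=u^Tx$, we have $f^\circ=u^T\bar x_j$ and
$$u^THu=\Phi(f^2,1)-\Phi(f,f),\qquad u^TAu=\operatorname{ave}_g\{\phi_g(f^2,1)-\phi_g(f,f)\}.$$
For $u\in\mathcal U$, Condition (C) gives $\operatorname{ave}_g\alpha_4^4\le C_1$. By Lemma A.2(ii) and (iii), for $n\ge C_0$,
$$|u^T(\bar H-A)u|\le C/\sqrt n,\qquad c_1/2\le u^T\bar Hu\le C\qquad(u\in\mathcal U). \tag{A.4}$$

Since $\sum_{\nu\in g}y_\nu\{f(x_\nu)-\langle f\rangle\}=0$, the score has two representations:
$$u^TU(\beta_0)=\operatorname{ave}_g\big[\operatorname{ave}_{\nu\in g}\delta_\nu f(x_\nu(Z_\nu))-\Phi_g(f,1)\big]=u^T\bar\xi-\operatorname{ave}_gR_g(f). \tag{A.5}$$
For $u\in\mathcal U_0$ we have $|f|\le C\sqrt s$. Apply Lemmas A.1 and A.2(ii) to the first representation, and Lemmas A.1 and A.2(iv) to the second. This gives
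$$u^T\{U(\beta_0)-\mu\}\in\mathcal B(C/m,\,C\sqrt s/m),\qquad |u^T\mu|\le C\gamma, \tag{A.6}$$
$$E[u^T\{U(\beta_0)-\mu-\bar\xi\}]^2\le C/(nm). \tag{A.7}$$

Let $Q=-\ell/(nJK)$, which is convex. The next proof combines truncation, as in Negahban, Ravikumar, Wainwright and Yu (2012), with Maurey's sampling argument (Pisier, 1981).

**Lemma A.3** *There are $\kappa,\eta_0>0$, depending only on $c_1$ and $C_1$, with the following property. For each fixed $\rho\ge1$, with probability tending to one,*
$$Q(\beta+\Delta)-Q(\beta)+U(\beta)^T\Delta\ge\kappa\|\Delta\|^2 \tag{A.8}$$
*for all $\beta$ and $\Delta$ such that $\|\beta-\beta_0\|_1\le1/C_1$, $\|\Delta\|\le\eta_0$ and $\|\Delta\|_1\le\rho\sqrt s\|\Delta\|$.*

**Proof.** Let $\psi$ be the projection of $\mathbb R$ onto $[-L,L]$. Put $\psi_u(x)=\psi(u^Tx)$,
$$\Psi(u)=\Phi(\psi_u^2,1)-\Phi(\psi_u,\psi_u),$$
and $\eta_0=1/(2L)$. Write $\langle\cdot\rangle_\beta$ for the risk set average with weights computed at $\beta$. These normalized weights are within a factor $e^2$ of those at $\beta_0$.

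The left side of (A.8) equals $\operatorname{ave}_g\int\log\langle e^z\rangle_\beta\,d\bar N$, where $z=\Delta^T(x-\langle x\rangle_\beta)$. Since $e^z-1-z\ge e^{-1}\min(z^2,1)$, the integrand is at least $\frac14\langle\min(z^2,1)\rangle_\beta$. With $u=\Delta/\|\Delta\|$,
$$\min(z^2,1)\ge\|\Delta\|^2\{\psi_u(x)-\psi_u(\langle x\rangle_\beta)\}^2.$$
Changing the weights to those at $\beta_0$ shows that the left side of (A.8) is at least $\|\Delta\|^2\Psi(u)/(4e^2)$.

We next bound $E\Psi(u)$. For $u\in\mathcal U$ and $f(x)=u^Tx$,
$$\Psi(u)\ge\tfrac12u^THu-\Phi\{(f-\psi_u)^2,1\}.$$
By Lemma A.2(i), the last term has mean at most
$$C\operatorname{ave}_g\big[\operatorname{ave}_\nu E\{F_\nu^{8/3}I(F_\nu>L)\}\big]^{3/4}\le C/L.$$
In view of (A.4), we can fix $L$ so that $E\Psi(u)\ge c_1/5$ on $\mathcal U$.

It remains to obtain a uniform bound. Let $\mathcal N$ be the set of averages of $k$ vectors from $\{0,\pm\rho\sqrt s\,e_1,\dots,\pm\rho\sqrt s\,e_d\}$. Any $u$ with $\|u\|_1\le\rho\sqrt s$ is the mean of a distribution on these vectors. Averaging $k$ independent draws gives a random $\tilde u\in\mathcal N$ with
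$$E^*|(\tilde u-u)^Tx|\le C_1\rho\sqrt{s/k}\quad\text{whenever }\|x\|_\infty\le C_1,$$
where $E^*$ refers to the draws. Hence, for every data set,
$$|\Psi(u)-E^*\Psi(\tilde u)|\le4LC_1\rho\sqrt{s/k}\le c_1/40$$
for a suitable $k=O(s)$.

By Lemmas A.1 and A.2(ii), $\Psi(v)-E\Psi(v)\in\mathcal B(C/m,C/m)$ for each $v\in\mathcal N$. Thus $\max_{\mathcal N}|\Psi-E\Psi|\le c_1/20$, except with probability at most $2(2d+1)^ke^{-cm}\to0$. On this event, and once $\rho_m\ge\rho$, we have $\Psi(u)\ge c_1/10$ for all unit $u$ with $\|u\|_1\le\rho\sqrt s$. Take $\kappa=c_1/(40e^2)$. ∎

**Lemma A.4** *For each $v\in\mathcal U_0$ there are random variables $X_v$ and $X_v'$ such that*
$$|v^T\{U(\beta_0+\Delta)-U(\beta_0)+\bar H\Delta\}|\le\sqrt s\,\|\Delta\|X_v+C\|\Delta\|^2(1+sX_v')$$
*for all $\Delta$ supported on the first $s$ coordinates with $\|\Delta\|_1\le1/C_1$. For a nonrandom $v$, both variables are $O_P(m^{-1/2})$. Their maxima over any $d$ nonrandom vectors in $\mathcal U_0$ are $O_P[\{\log(2d)/m\}^{1/2}]$.*

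**Proof.** Put $f=v^Tx$ and $z=\Delta^Tx$. Up to sign, the second derivative of $\theta\mapsto v^TU(\beta_0+\theta\Delta)$ is the average over strata of
$$\int\big\{\langle fz^2\rangle_\beta-\langle f\rangle_\beta\langle z^2\rangle_\beta-2\langle z\rangle_\beta\langle fz\rangle_\beta+2\langle f\rangle_\beta\langle z\rangle_\beta^2\big\}\,d\bar N,\qquad\beta=\beta_0+\theta\Delta.$$
By the Cauchy–Schwarz inequality,
$$2|\langle z\rangle_\beta\langle fz\rangle_\beta|\le\langle|f|z^2\rangle_\beta+\langle|f|\rangle_\beta\langle z^2\rangle_\beta.$$
After changing the weights to those at $\beta_0$, the derivative is bounded for $0\le\theta\le1$ by $C\Delta_1^TT\Delta_1$. Here $T$ is the positive semidefinite $s\times s$ matrix with entries
$$T_{rr'}=\Phi(|f|x_rx_{r'},1)+\Phi(|f|,x_rx_{r'}).$$
For a unit vector $u$ supported on the first $s$ coordinates, $u_1^TTu_1\le2\Phi(|f|^3+|u^Tx|^3,1)$. Lemma A.2(i) and Condition (C) therefore bound the operator norm of $ET$ by $C$.

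Let $X_v$ be the root mean square of the $s$ numbers $v^T(H-\bar H)e_r$, $r\le s$. Let $X_v'$ be the root mean square of the $s^2$ entries of $T-ET$. Taylor's theorem gives the stated inequality.

Since $v^THe_r=\Phi(fx_r,1)-\Phi(f,x_r)$, Lemmas A.1 and A.2(ii) place all these $s+s^2$ numbers in $\mathcal B(C/m,C\sqrt s/m)$. Their second moments are at most $C/m$, which gives the first order. The second follows from (A.1), a union bound over at most $2d^3$ numbers, and $s\log(2d)=o(m)$. ∎

**Proof of Theorem 2.1.** By (A.6), $\|U_1(\beta_0)\|=O_P\{(s/m)^{1/2}+\gamma\}$. Consider the closed convex set of vectors $\Delta$ supported on the first $s$ coordinates with $Q(\beta_0+\Delta)\le Q(\beta_0)$. By Lemma A.3, with probability tending to one, every member of norm at most $\eta_0$ has norm at most $\|U_1(\beta_0)\|/\kappa<\eta_0$. By convexity, this bound holds on the whole set.

Hence $\widehat\beta$ exists, $U_1(\widehat\beta)=0$, and $\widehat\Delta=\widehat\beta-\beta_0$ has the stated order. Also,
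$$\|\widehat\Delta\|_1\le\sqrt s\,\|\widehat\Delta\|=o_P(1). \tag{A.9}$$
Lemma A.3 therefore applies at $\widehat\beta$, which gives uniqueness.

Next define vectors in $\mathbb R^d$, padding with zeros, by
$$v_r=\bar H_{11}^{-1}e_r\quad(r\le s),\qquad v_r=e_r-\bar H_{11}^{-1}(\bar He_r)_1\quad(r>s).$$
Each has at most $s+1$ nonzero entries, and $\|v_r\|\le C$ by (A.4). For $r\le s$, we have $v_r^TU(\widehat\beta)=0$ and $v_r^T\bar H\widehat\Delta=\widehat\Delta_r$. For $r>s$, we have $v_r^TU(\widehat\beta)=U_r(\widehat\beta)$ and $v_r^T\bar H\widehat\Delta=0$.

By (2.5), $\|\widehat\Delta\|^2=O_P(s/m+\gamma^2)=o_P(\lambda)$. Lemma A.4 and (A.9) now give
$$\max\{\|\widehat\Delta\|_\infty,\|U(\widehat\beta)\|_\infty\}\le\max_r|v_r^TU(\beta_0)|+o_P(\lambda).$$

Set $\varepsilon=\min(1/4,\kappa/8)$ and $a_1=\max(1,4a/\kappa)$. For $C_0$ large, (A.6) gives $|v_r^T\mu|\le\varepsilon\lambda/3$. Since $\lambda\sqrt s\to0$, (A.1) and (A.6) give, eventually,
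$$P\Big[\max_r|v_r^T\{U(\beta_0)-\mu\}|>\varepsilon\lambda/3\Big]\le2d\,e^{-c\varepsilon^2m\lambda^2}\le e^{-c\varepsilon^2m\lambda^2/2}\to0,$$
again for $C_0$ large. Take also $C_0\ge a+a_1+1$. Then, with probability tending to one,
$$\|\widehat\Delta\|_\infty\le\varepsilon\lambda,\qquad\|U(\widehat\beta)\|_\infty\le\varepsilon\lambda,\qquad|\widehat\beta_r|\ge(a+a_1)\lambda\ \text{ for penalized }r\le s. \tag{A.10}$$

On this event, the first $s$ penalty terms are constant near $\widehat\beta$. The remaining terms sum to at least $(\lambda/2)\sum_{r>s}|\beta_r|$ there. By concavity of $\ell$,
$$\{\ell(\beta)-\ell(\widehat\beta)\}/(nJK)\le\varepsilon\lambda\sum_{r>s}|\beta_r|.$$
Thus $\widehat\beta$ is a local maximizer of $\mathcal L$. ∎

**Proof of Theorem 2.2.** The bound on $\mu_1$ follows from (A.6). Let $v$ be $\bar H_{11}^{-1}u$ padded with zeros. Lemma A.4 and (A.7) give
$$u^T\widehat\Delta_1=v^TU(\beta_0)+O_P(s/m+\gamma^2)=v^T(\bar\xi+\mu)+O_P\{s/m+\gamma^2+(nm)^{-1/2}\}. \tag{A.11}$$

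Let $w$ be a unit vector supported on the first $s$ coordinates. Write $w^T\xi_i=\operatorname{ave}_gX_{ig}$, where $X_{ig}$ is the cell average of $\int w^T(x_\nu-\bar x_j)\,dM_\nu$. These variables are centered, and Conditions (A)–(C) give
$$|X_{ig}|\le C\sqrt s,\qquad\operatorname{ave}_{i,g}EX_{ig}^4\le C.$$
Put $\vartheta_i=\operatorname{ave}_gEX_{ig}^2$, so that $\operatorname{ave}_i\vartheta_i^2\le C$. By Lemma A.1,
$$w^T\xi_i\in\mathcal B(Cn\vartheta_i/m,\ Cn\sqrt s/m).$$
Using independence of the clusters and $n\le m$, we obtain
$$\operatorname{var}(w^T\bar\xi)\le\frac Cm,\qquad\sum_iE(w^T\xi_i/n)^4\le\frac C{m^2}\Big(\frac1n+\frac{s^2}m\Big). \tag{A.12}$$

The first bound gives $\sigma_u^2=O(1/m)$. By (A.4), $\|\bar H_{11}^{-1}-A_{11}^{-1}\|\le C/\sqrt n$. Replacing $\bar H_{11}$ by $A_{11}$ in (A.11) therefore costs $O_P\{n^{-1/2}(m^{-1/2}+\gamma)\}$. Since $\gamma^2\le\gamma/\sqrt n$, this proves (2.7).

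If $n\to\infty$ and $\liminf m\sigma_u^2>0$, the second bound in (A.12) verifies Lyapunov's condition. Hence, in either arrangement,
$$u^TA_{11}^{-1}\bar\xi_1/\sigma_u\to N(0,1). \tag{A.13}$$
The other terms in (2.7) are $o_P(m^{-1/2})$ when $m\gamma^2\to0$. This proves (2.8). ∎

**Proof of Theorem 3.1.** Work on the event on which (A.10) holds and (A.8) holds at $\widehat\beta$ with $\rho=1+2a/\kappa+4a$. For weights $w_r\ge0$, define
$$\mathcal E=\{r>s:w_r<\lambda/2\},\qquad\eta=\Big(\sum_{r\le s}w_r^2\Big)^{1/2}+\varepsilon\lambda|\mathcal E|^{1/2}.$$
We first show that, if
$$|\mathcal E|\le4a^2s/\kappa^2,\qquad\eta\le a\lambda\sqrt s, \tag{A.14}$$
then the weighted lasso has a solution, and all solutions lie within $\eta/\kappa$ of $\widehat\beta$.

Let $\widehat\beta+\Delta$ be any point whose weighted lasso objective is at least as good as that of $\widehat\beta$. By $U_1(\widehat\beta)=0$ and (A.10),
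$$\{Q(\widehat\beta+\Delta)-Q(\widehat\beta)+U(\widehat\beta)^T\Delta\}+\frac\lambda4\sum_{r>s,\ r\notin\mathcal E}|\Delta_r|\le\eta\|\Delta\|.$$
The term in braces is nonnegative. Hence
$$\|\Delta\|_1\le(\sqrt s+|\mathcal E|^{1/2}+4\eta/\lambda)\|\Delta\|\le\rho\sqrt s\,\|\Delta\|.$$
If $\|\Delta\|\le\eta_0$, then (A.8) gives $\|\Delta\|\le\eta/\kappa$. Since $s\lambda^2\to0$, eventually $\eta/\kappa<\eta_0$. The set of these $\Delta$ is closed, convex and contains zero, so it lies entirely in the ball of radius $\eta/\kappa$. This proves the claim.

Put $D_t=\|\beta^{(t)}-\widehat\beta\|$. At the first step $\mathcal E$ is empty and $\eta\le a\lambda\sqrt s$, so $D_1\le a\lambda\sqrt s/\kappa$.

Now consider the weights computed from $\beta^{(t)}$. If $r\le s$ and $w_r>0$, then $|\beta_r^{(t)}-\widehat\beta_r|>a_1\lambda$. If $r\in\mathcal E$, then $|\beta_r^{(t)}-\widehat\beta_r|>\lambda/2$. Therefore
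$$|\mathcal E|\le4D_t^2/\lambda^2,\qquad\eta\le(a/a_1+2\varepsilon)D_t\le\kappa D_t/2.$$
By induction, (A.14) holds at every step and $D_{t+1}\le D_t/2$.

For $t\ge2+\log_2(a\sqrt s/\kappa)$ and $t\ge1$, we have $D_t\le\lambda/2$. Then $\mathcal E$ is empty and $w_r=0$ for all $r\le s$. Thus $\eta=0$ and $\beta^{(t+1)}=\widehat\beta$. ∎

**Proof of Corollary 3.1.** With probability tending to one, the selected model consists of the first $s$ coordinates, so the refits are the oracle estimators of the groups. Each group satisfies (A)–(C), with the same $A$ and with effective sample size $m/q$.

For an oracle estimator, the proof of (2.8) uses (2.5) only through $s^2+s\log(2d)=o(m)$ and $s\gamma^2\to0$. It therefore applies to each group. The $q$ oracle contrasts are independent and asymptotically normal, with mean $u^T\beta_{10}$ and variance $q\sigma_u^2$. The continuous mapping theorem gives the result. ∎

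**Proof of Theorem 4.1.** We compute $\mu$ exactly. Fix a failure type and a time $t$, and put $p=e^{-t}$ and $q=e^{-2t}$. A pair has both members at risk with probability $q$, and only its first member at risk with probability $p-q$. Let $y$ and $z$ count the pairs in these two states, and let $y'$ and $z'$ be the corresponding counts among $n-1$ pairs.

A failure of a second member at $t$ has density $2q$ and contributes $(y'+z'+1)/(3y'+z'+3)$ to $\ell'(\beta_0)$. A failure of a first member has density $p$ and contributes $-2y'/(3y'+z'+1)$. Thus
$$2n\mu=\int_0^12nE\Big\{q\,\frac{y'+z'+1}{3y'+z'+3}-p\,\frac{y'}{3y'+z'+1}\Big\}dt.$$

The multinomial distribution satisfies
$$nq\,Ef(y'+1,z')=E\{yf(y,z)\},\qquad n(p-q)\,Ef(y',z'+1)=E\{zf(y,z)\}.$$
Write $p=(p-q)+q$ and $D=3y+z$, and interpret all terms as zero when $y=0$. The integrand becomes
$$2E\Big\{\frac{y(y+z)}D-\frac{yz}D-\frac{y(y-1)}{D-2}\Big\}=E\,\frac{2y(y+z)}{D(D-2)}.$$
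The last ratio lies in $[0,1]$ and is positive when $y\ge1$. Hence $\mu>0$ for every $n$. By the law of large numbers and dominated convergence,
$$n\mu\to\int_0^1\frac{pq}{(p+2q)^2}\,dt=\frac13-\frac1{2+e}>0.$$
The number $A>0$ does not depend on $n$ or $J$. Let $b_0$ be this limit divided by $A$.

Each $\xi_i$ is an average of $J$ independent copies of one bounded function of a standard exponential variable. This function is piecewise continuous and has a nonzero jump at 1, where the first member becomes censored. It is therefore not almost surely constant, and $\sigma_u=\sigma_0(nJ)^{-1/2}$ with $\sigma_0>0$.

If $n\to\infty$, the SCAD penalty with $\lambda=n^{-1/4}$ satisfies (2.5)–(2.6). Expansion (2.7) gives
$$\widehat\beta-\beta_0=A^{-1}\bar\xi+b_0/n+o_P(m^{-1/2}+n^{-1}).$$
Together with (A.13), this proves (i) and (ii).

For fixed $n$ and $J\to\infty$, the law of large numbers gives $U(\beta_0)\to\mu>0$. Also $|U'|\le1/4$, because the covariate is binary. Thus, with probability tending to one, $U>0$ on a fixed neighborhood of $\beta_0$. Choose that neighborhood to be bounded away from zero. The penalty is eventually constant on it, so it contains no local maximizer of $\mathcal L$. This proves (iii). ∎

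**Proof of Proposition 4.1.** Divide the failure types of each cluster into independent blocks of size $\chi$. Let the $K\chi$ observations in a block be identical. By Hölder's inequality within blocks, $\chi$ is admissible for the pooled arrangement, and hence $K\chi$ is admissible for the split arrangement. The data consist of exactly $m$ independent observations.

Take $x$ uniform on $\{-1,1\}^d$, unit baseline hazards, and censoring at time 1. In model $r$, let $\beta_0=be_r$. Then $A$ is diagonal with entries bounded below, and $E(u^Tx)^4\le3$ for unit $u$. Conditions (A)–(C) therefore hold with absolute constants.

Given $x$, the Kullback–Leibler divergence of one uncensored observation from the model $\beta_0=0$ is $e^{-bx_r}-1+bx_r\le b^2$. Censoring cannot increase it. By Fano's inequality, the average probability of identifying $r$ is at most $(mb^2+\log2)/\log d$, which tends to zero. ∎
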